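# On the minimal size of dynamic extensions for the decoupling control of hyperbolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a dynamic extension has to be in order to decouple the inputs and outputs of a linear heterodirectional hyperbolic system with internal stability. The size of a controller is the sum of the transport times of its PDEs, while ODE states are not counted. For the output at the unactuated boundary, the minimal size is given explicitly and is attained by a finite-time stabilizing backstepping controller. Generically, it equals the size of the input-side part of the known homogenizing extension. More generally, square outputs made up of point values and integrals of the state are considered, provided that neither the determinant of the plant nor the decoupled channels fade at high frequencies. The infimum of the sizes over all well-posed, exponentially stabilizing feedbacks that decouple is then the mean group delay of one scalar all-pass, which is formed from delays and unstable zeros of the plant. Hence, infinite chains of unstable zeros can cost transport time, too. In an example with boundary outputs, the infimum is given by the angles of a triangle.

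## 1 Introduction

A finite-dimensional system that cannot be decoupled by a static state feedback can often be decoupled after integrators have been added (see [16]). The price for this is well understood. Each decoupled channel has to contain a zero structure at infinity, given by the essential orders of [5], as well as certain unstable zeros (see [7]). For process models with dead times, the unavoidable delays and zeros of the channels are characterized in [21], and decoupling in infinite dimensions is treated in [6]. For boundary-controlled hyperbolic PDEs, Gehring, Deutscher and Irscheid [11], building on [18], add transport equations instead of integrators. They prolong each transport process to the duration of the slowest one in its direction and then decouple the output at the unactuated boundary. They also state that a static feedback does not suffice. This leaves open how much of the extension is needed. A smaller controller with internal loops, or even an ODE, might do the same job, and other outputs might require more. Later structural results concern controller forms [8], strict-feedback forms [10] and minimal control times [13]. The size of a decoupling controller does not appear to have been studied.

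This paper answers the question in terms of the total transport time of the controller. For the output of [11], the minimum is computed and attained, which also gives the exact condition for static decoupling. For general square outputs, under a high-frequency regularity condition on the plant and the decoupled channels, the infimum is the mean group delay of an all-pass. The delay and the zeros of this all-pass follow from the count known from [5,7], i.e., the sum over the channels minus the determinant. The new step is the conversion of this count into transport time, in both directions. For the lower bound, a determinant of the controller is estimated by subharmonicity. For the design, the Foster form of a matrix all-pass is realized by transport equations with an arbitrarily small excess of transport time. The transport times need not be commensurate, and infinitely many zeros may approach the imaginary axis.

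Section 2 specifies the plant and the controllers. The lower bound is derived in Section 3, and Section 4 contains the matching designs, with the main result in Theorem 9. Section 5 evaluates the minimal size for two examples.

*Notation:* Let $\mathbb C_a=\{\operatorname{Re}s>a\}$, with Hardy spaces $\mathcal H^2(\mathbb C_a)$ and $\mathcal H^\infty(\mathbb C_a)$. Inner (all-pass) functions, the inner-outer factorization and the Beurling–Lax theorem are used as in [19]. A function is real if $f(\bar s)=\overline{f(s)}$. The delay $\operatorname{del}f$ of $f\in\mathcal H^\infty$ is the largest $d$ for which $\mathrm e^{ds}f$ is bounded, and $\operatorname{ord}_\rho f$ is the order of its zero at $\rho$. Both are additive for products. For a vector, the minimum over the entries is taken. The class $\mathcal E_\ell$ consists of the entire functions with
$$|f(s)|\le C\max(1,|\mathrm e^{-\ell s}|).$$
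For a multiset $Z\subset\mathbb C$, $D^+(Z)$ is the limit for $L\to\infty$ of $1/L$ times the largest number of its points in a horizontal strip of height $L$. Unit vectors are denoted by $e_i$, and $\operatorname{col}$ stacks its arguments.

## 2 Problem statement

As in [11], consider
$$
\begin{aligned}
\partial_tx(z,t)&=\Lambda(z)\partial_zx(z,t)+A(z)x(z,t)\\
x_+(0,t)&=Q_0x_-(0,t)\\
x_-(1,t)&=Q_1x_+(1,t)+u(t)
\end{aligned}\tag{1}
$$
for $z\in[0,1]$, with $x=\operatorname{col}(x_-,x_+)$, $x_-,u\in\mathbb R^m$ and $x_+\in\mathbb R^{n_+}$. The matrix $\Lambda=\operatorname{diag}(\lambda_1^-,\dots,\lambda_m^-,-\lambda_1^+,\dots,-\lambda_{n_+}^+)$ is $C^1$, with $\lambda_1^\pm>\lambda_2^\pm>\dots>0$, and $A=[a_{ij}]$ is continuous with zero diagonal. The transport times are $\tau_i=\int_0^1\mathrm dz/\lambda_i^-$ and $\tau_j^+=\int_0^1\mathrm dz/\lambda_j^+$. The output
$$
y(t)=\sum_kC_kx(z_k,t)+\int_0^1C(z)x(z,t)\,\mathrm dz\in\mathbb R^m\tag{2}
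$$
involves finitely many points $z_k\in[0,1]$ and a weight $C\in L^2$.

By [14], there is an invertible transformation $\tilde x(z)=x(z)-\int_0^zK(z,\zeta)x(\zeta)\,\mathrm d\zeta$ that maps (1) into
$$
\begin{aligned}
\partial_t\tilde x(z,t)&=\Lambda(z)\partial_z\tilde x(z,t)+A_0(z)\tilde x_-(0,t)\\
\tilde x_+(0,t)&=Q_0\tilde x_-(0,t),\qquad \tilde x_-(1,t)=\tilde u(t),
\end{aligned}\tag{3}
$$
where the upper $m\times m$ block of $A_0(z)=K(z,0)\Lambda(0)\operatorname{col}(I,Q_0)$ is strictly lower triangular. The kernel is bounded and satisfies
$$
\Lambda(z)\partial_zK+\partial_\zeta(K\Lambda(\zeta))=KA(\zeta),\qquad K(z,z)\Lambda(z)-\Lambda(z)K(z,z)=A(z).\tag{4}
$$
As $\tilde u$ and $u$ differ by a static feedback, $\tilde u$ is taken as the input. For $\tilde u=0$, the state of (3) vanishes in finite time. Thus, the transfer matrix $H(s)$ from $\tilde u$ to $y$ is entire and bounded on every right half-plane.

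A function $f\in\mathcal H^\infty(\mathbb C_a)$ is called *regular* if
$$\inf_{\omega\in\mathbb R}\ \max_{|\omega'-\omega|\le1}|f(\sigma+\mathrm i\omega')|>0$$
for some $\sigma>a$. By Montel's theorem, this means that no sequence of vertical translates of $f$ tends to zero locally uniformly. Hence, the choice of $\sigma$ is irrelevant, and products of regular functions are regular.

**Assumption.** The determinant $\Delta=\det H$ is regular.

This is easily checked. Let $H_0$ be the transfer matrix for $A=0$, $K=0$ and $C(z)=0$. Its entries are exponential polynomials, and $H(\mathrm i\omega)-H_0(\mathrm i\omega)\to0$ for $|\omega|\to\infty$ by the Riemann–Lebesgue lemma. By almost periodicity, the assumption is equivalent to $\det H_0\not\equiv0$.

A *dynamic extension* is a system
$$
\begin{aligned}
\partial_tw_j(z,t)&=\ell_j^{-1}\partial_zw_j(z,t)+\beta_j^\top(z)u_\beta(t)\\
w_j(1,t)&=u_{w,j}(t),\qquad j=1,\dots,n_c\\
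\dot\xi(t)&=-2\xi(t)+u_\xi(t)
\end{aligned}\tag{5}
$$
with $\ell_j>0$, $\beta_j\in L^2$, $\xi\in\mathbb R^{n_\xi}$ and input $u_c=\operatorname{col}(u_w,u_\beta,u_\xi)\in\mathbb R^q$. Its *size* is $\ell=\ell_1+\dots+\ell_{n_c}$. Since $u_c$ is set by feedback, any ODE dynamics, boundary coupling and local term can be generated. Varying velocities in either direction are covered by rescaling $z$. In view of (3), controllers of the form (1) with in-domain couplings are covered as well.

The extended system has the state $\chi=(\tilde x,w,\xi)\in L^2\times L^2\times\mathbb R^{n_\xi}$ and the input $U=\operatorname{col}(\tilde u,u_c)$. Any of its well-posed outputs in the sense of [20, Ch. 2] may be fed back. Such an output, or its transfer matrix $F$, is called a *read-out*. Point values and integrals of the state are examples. To state the definition, fix $0<\gamma<2$ and consider signals that are square integrable after multiplication by $\mathrm e^{\gamma t}$. Let $\mathcal T_t$ be the semigroup, $\Phi$ the map from past inputs to the present state, $\mathcal S_t$ the left shift and $\pi_\pm$ the restriction to $\pm t>0$. A real $F\in\mathcal H^\infty(\mathbb C_{-\gamma})$ is a read-out if there is a bounded map $\Psi$ from states to signals on $t>0$ with
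$$
\Psi\mathcal T_t=\pi_+\mathcal S_t\Psi,\qquad \Psi\Phi=\pi_+F\pi_-.\tag{6}
$$
This does not depend on $\gamma$. A read-out is static: along classical solutions, it equals $\mathcal F(\chi(t),U(t))$, where the linear map $\mathcal F$ is bounded with respect to $\|\chi\|+\|\dot\chi\|+|U|$ (see [20, Ch. 4]).

A *controller* consists of (5) and a static feedback
$$
\mathcal F(\chi(t),U(t))=Gv(t),\qquad v(t)\in\mathbb R^m,\tag{7}
$$
with a square read-out $F$ and a constant matrix $G$. An explicit law $U=\mathcal F_0\chi+Gv$ corresponds to $F=I-F_0$. The controller is *stabilizing* if $F^{-1}\in\mathcal H^\infty(\mathbb C_{-\alpha})$ for some $\alpha>0$. Since the open loop is exponentially stable and $U=F^{-1}(Gv-\Psi\chi(0))$, this means that the closed loop is well-posed and exponentially stable. The controller *decouples* if
$$
HR=\operatorname{diag}(h_1,\dots,h_m),\qquad R=[I_m,\ 0]F^{-1}G,\tag{8}
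$$
with channels $h_i\not\equiv0$. For general outputs, the channels are required to be regular, as are the pure delays obtained in [11].

The infimum of the sizes of these controllers is found in three steps:

① The delays and zeros that a controller has to supply are collected in a scalar all-pass.

② The mean group delay of this all-pass is shown to bound the size from below.

③ Controllers are designed whose sizes attain or approach the bound.

## 3 Lower bound on the size of the dynamic extension

### 3.1 Idea of the bound

In the coordinate $\zeta=\int_0^z\mathrm dz'/\lambda_i^-\in[0,\tau_i]$, write $X_i(\zeta,t)=\tilde x_{-,i}(z,t)$ and let $g_{ij}(\zeta)$, $j<i\le m$, be the entries of $A_0(z)$. For $y(t)=x_-(0,t)$, integrating (3) along the characteristics gives
$$
y_i(t+\zeta)=X_i(\zeta,t)+\sum_{j<i}\int_0^\zeta g_{ij}(\sigma)y_j(t+\zeta-\sigma)\,\mathrm d\sigma,\tag{9}
$$
with $X_i(\tau_i,t)=\tilde u_i(t)$. Let $m=2$ and $g_{21}(0^+)\ne0$. To hold $y_2$ at zero, $\tilde u_2(t)$ has to compensate for $y_1$ on $[t,t+\tau_2]$. However, the plant state fixes $y_1$ only on $[t,t+\tau_1]$. The missing piece, of duration $\tau_2-\tau_1$, has to be stored in the controller.

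Other outputs have a second cost. An unstable zero of the plant may have to appear in several channels, in which case the controller supplies the additional copies. Roughly speaking, a transport time $\ell$ provides only $\ell/2\pi$ zeros per unit of frequency. Both costs are measured by a group delay.

### 3.2 Decoupling invariants

Define $d=\operatorname{del}\Delta$, $\nu(\rho)=\operatorname{ord}_\rho\Delta$ and
$$
d_i=d-\operatorname{del}(\operatorname{adj}(H)e_i),\qquad \nu_i(\rho)=\nu(\rho)-\operatorname{ord}_\rho(\operatorname{adj}(H)e_i).\tag{10}
$$
Thus, $d_i$ is the largest prediction in the $i$-th column of $H^{-1}$, and $\nu_i(\rho)$ is the order of its pole at $\rho$. The identities $H\operatorname{adj}H=\Delta I$ and $\det\operatorname{adj}H=\Delta^{m-1}$ imply $0\le d_i\le d$, $0\le\nu_i\le\nu$ and
$$
\delta=\sum_id_i-d\ge0,\qquad \mu(\rho)=\sum_i\nu_i(\rho)-\nu(\rho)\ge0.\tag{11}
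$$

Fix the reference half-plane $\Pi=\mathbb C_{-1}$ and let $0<\alpha<1$. Denote by $\theta$ the product of $\mathrm e^{-d(s+1)}$ and the real Blaschke product for $\Pi$ whose zeros are the points $\rho\in\mathbb C_{-\alpha}$ with multiplicities $\nu(\rho)$. Define $\theta_i$ in the same way from $d_i$ and $\nu_i$. Then,
$$\theta_c=\theta_1\cdots\theta_m/\theta$$
is inner. Its delay is $\delta$, and its zeros form the multiset $Z_\alpha$ of the points $\rho\in\mathbb C_{-\alpha}$ with multiplicities $\mu(\rho)$.

The group delay of such an inner function $\vartheta$, with zeros $\rho$, is
$$
\Gamma_\vartheta(\omega)=|\vartheta'(-1+\mathrm i\omega)|=\operatorname{del}\vartheta+\sum_\rho\frac{2(1+\operatorname{Re}\rho)}{|\mathrm i\omega-1-\rho|^2}.
$$
With the upper mean $\mathcal M(\Gamma)=\lim_{L\to\infty}\sup_\omega\frac1L\int_\omega^{\omega+L}\Gamma$, define
$$
\ell^\star=\lim_{\alpha\downarrow0}\mathcal M(\Gamma_{\theta_c}).\tag{12}
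$$
The limit exists by monotonicity. Each summand of $\Gamma_{\theta_c}$ has the integral $2\pi$. If $Z_\alpha$ lies in a vertical strip, their tails are uniformly small, so that
$$
\ell^\star=\delta+2\pi\lim_{\alpha\downarrow0}D^+(Z_\alpha).\tag{13}
$$

### 3.3 Derivation of the bound

In the proofs of Lemmas 1, 2 and 7, $s+1$ is renamed $s$, so that $\Pi$ becomes $\mathbb C_0$. This does not change the classes $\mathcal E_\ell$. The first lemma shows, in particular, that $\ell^\star$ is finite.

**Lemma 1 (Regular functions).** *Let $f$ be entire, bounded on every right half-plane and regular. Let $\vartheta$ be an inner divisor of $f$ in $\Pi$ with all its zeros in $\mathbb C_{-\alpha}$.*

*(a) In any vertical strip, the number of zeros of $f$ per unit height and the integrals of $|\log|f||$ over vertical unit segments are bounded.*

*(b) $\Gamma_\vartheta$ is bounded, and $1/\vartheta$, continued by reflection, is bounded on $\operatorname{Re}s\le-\gamma$ for every $\gamma>\alpha$.*

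*(c) If $\vartheta$ contains the delay of $f$ and all its zeros in $\mathbb C_{-\alpha}$, then $\vartheta/f\in\mathcal H^\infty(\mathbb C_{-\alpha/2})$.*

*Proof.* The vertical translates of $f$ form a normal family whose closure does not contain zero. On a fixed disc, each of them is therefore a monic polynomial of bounded degree, with bounded zeros, times a function that is bounded above and below uniformly. This gives (a).

A Blaschke factor satisfies, for $s=\sigma+\mathrm i\omega'$,
$$
\frac{2\sigma\operatorname{Re}\rho}{|s+\bar\rho|^2}\le-\log\Big|\frac{s-\rho}{s+\bar\rho}\Big|\le\frac{2\sigma\operatorname{Re}\rho}{|s-\rho|^2}.\tag{14}
$$
The zeros of $\vartheta$ have $\operatorname{Re}\rho>1-\alpha$. Hence, $-\log|\vartheta(\sigma+\mathrm i\omega')|$ is comparable to $\sigma\Gamma_\vartheta(\omega)$ for $0<\sigma\le\sigma_0<1-\alpha$ and $|\omega'-\omega|\le1$. As $|\vartheta|\ge|f|/\|f\|_\infty$, regularity bounds $\Gamma_\vartheta$. This in turn bounds $1/\vartheta$ for $0\le\sigma\le\sigma_0$. For $\sigma<0$, reflection gives $|1/\vartheta|\le1$, which proves (b).

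In (c), $f/\vartheta$ is an outer function times a Blaschke product with zeros in $0<\operatorname{Re}\rho\le1-\alpha$. By (a), the Poisson integral of $\log|f|$ and the sum of the upper bounds in (14) are bounded for $\sigma\ge1-\alpha/2$. □

**Lemma 2 (Group delay).** *If $f\in\mathcal E_\ell$ in Lemma 1, then $\mathcal M(\Gamma_\vartheta)\le\ell$.*

*Proof.* Fix $0<\sigma<1-\alpha$. Let $P_\sigma$ be the Poisson kernel, $f_0=\log|f(\mathrm i\,\cdot)|$ and $k=-\log|\vartheta(\sigma+\mathrm i\,\cdot)|$. The functions $f/\vartheta$ and $\mathrm e^{\ell s}f$ are bounded on the right and the left half-plane, respectively. Therefore,
$$
\log|f(\sigma+\mathrm i\,\cdot)|\le P_\sigma*f_0-k,\qquad \log|f(-\sigma+\mathrm i\,\cdot)|\le P_\sigma*f_0+\ell\sigma.\tag{15}
$$
Take $0\le\psi_0\in C_c^\infty$, $\psi(\omega)=\psi_0((\omega-\omega_0)/L)$ and $J(a)=\int\psi(\omega)\log|f(a+\mathrm i\omega)|\,\mathrm d\omega$. Subharmonicity and Lemma 1(a) give
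$$J''(a)\ge-\int\psi''\log|f(a+\mathrm i\,\cdot)|\ge-C/L$$
for $|a|<1$ in the sense of distributions. Hence, $J(\sigma)+J(-\sigma)-2J(0)\ge-C/L$, and (15) yields
$$
\int\psi k\le\ell\sigma\int\psi+2\int(P_\sigma*\psi-\psi)f_0+C/L.
$$
By Lemma 1(a), the middle term is $O(\log L)$ uniformly in $\omega_0$, because
$$
\sum_{j\in\mathbb Z}\max_{[j,j+1]}|P_\sigma*\psi-\psi|\le C\int P_\sigma(\omega)\min(|\omega|,L)\,\mathrm d\omega.
$$
Choosing $\psi_0\ge1$ on $[0,1]$ with integral close to one shows $\mathcal M(k)\le\ell\sigma$.

A zero with real part $a$ contributes a translate of $\pi\int_{a-\sigma}^{a+\sigma}P_t\,\mathrm dt$ to $k$ and the same translate of $2\pi P_a$ to $\Gamma_\vartheta$. Since $P_a*P_t=P_{a+t}$, it follows that
$$
P_\sigma*k=\sigma\Big(\frac1{2\sigma}\int_0^{2\sigma}P_t\,\mathrm dt\Big)*\Gamma_\vartheta,
$$
and this also holds for the contribution of the delay. Convolving a bounded function with a probability density does not change $\mathcal M$. Thus, $\mathcal M(k)=\sigma\mathcal M(\Gamma_\vartheta)$. □

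Lemma 2 is applied to a determinant that involves only the dynamics of the controller. Partition $F=[F_u,F_c]$ according to $U=\operatorname{col}(\tilde u,u_c)$.

**Lemma 3 (Controller determinant).** *The function $f=\det[G,F_c]\in\mathcal H^\infty(\Pi)$ has a continuation for which $(s+2)^{n_\xi}f$ is entire and $\mathrm e^{\ell s}(1+2/s)^{n_\xi}f$ is bounded on $\operatorname{Re}s\le-1$.*

*Proof.* For $s\ne-2$, the input $u_c\mathrm e^{st}$ determines a unique solution $(w,\xi)\mathrm e^{st}$ of (5), where $w$ is entire in $s$ and $\xi=u_\xi/(s+2)$. Applying $\mathcal F$ gives $F_c(s)u_c$, which proves the first claim. The same solution can be parametrized by $(w(0),u_\beta,u_\xi)$, with
$$
w_j(z)=\mathrm e^{\ell_jsz}w_j(0)-\ell_j\int_0^z\mathrm e^{\ell_js(z-\zeta)}\beta_j^\top(\zeta)u_\beta\,\mathrm d\zeta.
$$
For $\operatorname{Re}s\le-1$ and large $|s|$, the state is bounded in terms of these parameters, so the read-out is $O(|s|)$. The map from the parameters to $u_c$ has the determinant $\mathrm e^{\ell s}$. Hence, $\mathrm e^{\ell s}f=O(|s|^q)$. As $f$ is bounded on $\operatorname{Re}s=-1$, the Phragmén–Lindelöf principle gives the second claim. □

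### 3.4 Result of the bound

**Theorem 4 (Lower bound).** *Let $\Delta$ be regular. Every stabilizing controller that decouples has a size $\ell\ge\delta$. If its channels are regular, then $\ell\ge\ell^\star$.*

*Proof.* Let $F^{-1}\in\mathcal H^\infty(\mathbb C_{-\alpha})$ with $0<\alpha<1$. By (8), $\Delta Re_i=h_i\operatorname{adj}(H)e_i$. Hence, $\operatorname{del}h_i\ge d_i$ and $\operatorname{ord}_\rho h_i\ge\nu_i(\rho)$ on $\mathbb C_{-\alpha}$. The matrix $F^{-1}[G,F_c]$ is block triangular with diagonal blocks $R$ and $I$, so that
$$
f\Delta=h_1\cdots h_m\det F.\tag{16}
$$
Consequently, $f\not\equiv0$ and $\theta_c$ divides $f$.

If $\delta>\ell$, then $\mathrm e^{\ell s}(s+2)^{n_\xi}f$ is entire and of polynomial growth by Lemma 3, and it decays exponentially for $s\to+\infty$. It would vanish identically, which proves $\ell\ge\delta$.

If the $h_i$ are regular, so is $f$ by (16). Then, $(s+2)^{n_\xi}f$ has at least $n_\xi$ zeros. Otherwise, by Hadamard's theorem, $f$ would be an exponential times a strictly proper rational function. Dividing out $n_\xi$ zeros leaves a regular function in $\mathcal E_\ell$. It is divisible by $\theta_c$ once finitely many zeros are removed from $\theta_c$, which does not affect $\mathcal M(\Gamma_{\theta_c})$. Lemma 2 gives $\ell\ge\mathcal M(\Gamma_{\theta_c})\ge\ell^\star$. □

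In particular, no number of ODE states can make up for missing transport time.

## 4 Decoupling controllers

### 4.1 Output at the unactuated boundary

Let $y(t)=x_-(0,t)$. By (9),
$$H^{-1}=\operatorname{diag}(\mathrm e^{\tau_is})(I-\hat g),\qquad \hat g_{ij}(s)=\int_0^{\tau_i}g_{ij}(\sigma)\mathrm e^{-s\sigma}\mathrm d\sigma,$$
where $\hat g$ is strictly lower triangular. Thus, $\Delta=\mathrm e^{-(\tau_1+\dots+\tau_m)s}$ is regular and has no zeros. By the Paley–Wiener theorem, $\operatorname{del}\hat g_{ij}$ is the left end $\sigma_{ij}$ of the essential support of $g_{ij}$, with $\sigma_{ij}=\infty$ for $g_{ij}=0$. (A quantity of this kind determines the minimal control time in [12].) Hence,
$$
d_j=\max\Big(\tau_j,\ \max_{i>j}(\tau_i-\sigma_{ij})\Big),\qquad \ell^\star=\delta=\sum_j(d_j-\tau_j).\tag{17}
$$

Introduce the dynamic extension
$$
\partial_tW_i(\zeta,t)=\partial_\zeta W_i(\zeta,t),\quad\zeta\in[\tau_i,d_i],\qquad W_i(d_i,t)=v_i(t),\tag{18}
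$$
which reduces to $W_i(\tau_i,t)=v_i(t)$ if $d_i=\tau_i$. For $i=1,\dots,m$, set $\hat y_i=W_i$ on $(\tau_i,d_i]$ and
$$
\hat y_i(\zeta,t)=X_i(\zeta,t)+\sum_{j<i}\int_0^\zeta g_{ij}(\sigma)\hat y_j(\zeta-\sigma,t)\,\mathrm d\sigma,\qquad\zeta\in[0,\tau_i].
$$
The recursion is well defined, since only arguments $\zeta-\sigma\le\tau_i-\sigma_{ij}\le d_j$ contribute. The feedback is
$$
\tilde u_i(t)=W_i(\tau_i,t)-\sum_{j<i}\int_0^{\tau_i}g_{ij}(\sigma)\hat y_j(\tau_i-\sigma,t)\,\mathrm d\sigma.\tag{19}
$$

**Theorem 5 (Minimal backstepping controller).** *For $y(t)=x_-(0,t)$, the smallest size of a stabilizing controller that decouples is $\sum_j(d_j-\tau_j)$. It is attained by (18) and (19), which give $y_i(t+d_i)=v_i(t)$. For $v=0$, the closed-loop state vanishes for $t\ge\tau_m+\tau_{n_+}^+$. A stabilizing static feedback that decouples exists if and only if $g_{ij}=0$ almost everywhere on $[0,\tau_i-\tau_j]$ for all $j<i$.*

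*Proof.* Only outflow values and bounded functionals of the state are fed back, so the loop is well-posed. Suppose that $\hat y_j(\zeta,t)=y_j(t+\zeta)$ on $[0,d_j]$ for all $j<i$. By (9), the same holds for $\hat y_i$ on $[0,\tau_i]$, and (19) gives $y_i(t+\tau_i)=W_i(\tau_i,t)$. Then, (18) extends the identity to $[0,d_i]$. By induction, $y_i(t+d_i)=v_i(t)$ for all $i$.

For $v=0$, $y$ vanishes after the time $\tau_m$, because $d_i\le\tau_m$. So do $X$ and $W$, and $\tilde x_+$ vanishes $\tau_{n_+}^+$ later. The remaining claims follow from Theorem 4 and (17). □

**Remark.** For small $z$, the characteristics of (4) for the off-diagonal entries in row $m$ of $K$ connect $(z,0)$ to the diagonal over a length $O(z)$. Therefore, for $j<m$,
$$
g_{mj}(0^+)=\Big[\frac{\lambda_j^-a_{mj}}{\lambda_j^--\lambda_m^-}+\sum_{k=1}^{n_+}\frac{\lambda_k^+a_{m,m+k}(Q_0)_{kj}}{\lambda_k^++\lambda_m^-}\Big]_{z=0}.\tag{20}
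$$
Generically, these numbers are nonzero, and then $d_j=\tau_m$ for all $j$. The extension in [11] has the size $\sum_j(\tau_m-\tau_j)+\sum_j(\tau_{n_+}^+-\tau_j^+)$. Its first part is thus generically optimal, while the second is not needed for decoupling this output. The settling time in Theorem 5 is that of [1,11]. △

### 4.2 Realization of all-pass systems by transport equations

For general outputs, the controller has to realize a matrix all-pass with determinant $\theta_c$. It may have infinitely many zeros, whose directions vary with the frequency. The realization is built from scalar functions with prescribed zeros. These are provided by an elementary version of the multiplier constructions in [17].

**Lemma 6 (Prescribed zeros).** *Let $Z$ be a conjugate-symmetric multiset in a vertical strip within $\operatorname{Re}s\le0$, with $2\pi D^+(Z)<\ell$. There is a real $p\in\mathcal E_\ell$ whose zeros are $Z$ and a multiset $Z'$ in a vertical strip within $\operatorname{Re}s\le-1$, with $2\pi D^+(Z')\le\ell$. At any fixed distance from the zeros, $|p(s)|\ge c\max(1,|\mathrm e^{-\ell s}|)$ for some $c>0$.*

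*Proof.* Choose $a\ge1$ with $\operatorname{Re}s\ge-a$ on $Z$, and let $S(s)=1+\mathrm e^{-\ell(s+a)}$. Partition the plane, symmetrically to the real axis, into horizontal strips of height $2\pi N_0/\ell$ with centers $\mathrm i\omega_j$, $j\in\mathbb Z$, and $\omega_0=0$. For large even $N_0$, each strip contains $N_0$ zeros of $S$ and fewer than $N_0$ points of $Z$.

Complete the latter to $N_0$ points by copies of one further point, chosen such that both collections have the same sum. This point has a real part of at most $-a$ and lies within a fixed distance of $\mathrm i\omega_j$. Let $R_j$ be the monic polynomial of the completed collection divided by that of the zeros of $S$. As the sums agree, $R_j(s)=1+O(|s-\mathrm i\omega_j|^{-2})$ uniformly in $j$ for large $|s-\mathrm i\omega_j|$.

Set $p=S\prod_jR_j$. At any $s$, the product of the distant factors is bounded above and below uniformly. The boundedly many other factors cancel the nearby zeros of $S$ and insert the new ones. This gives both estimates. □

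The following theorem of Beurling [2] is also needed. *If $\Omega\subset\mathbb R$ is uniformly separated and $2\pi D^+(\mathrm i\Omega)<\ell$, then every bounded sequence on $\mathrm i\Omega$ is interpolated by a function in $\mathcal E_\ell$.* For conjugate-symmetric data, averaging with $\overline{f(\bar s)}$ makes the interpolant real.

The Cayley transform of an all-pass has only simple poles on a line. This fact underlies Foster's synthesis [9] and Clark's theory [4]. Here, the poles are distributed over $N$ short transport loops.

**Lemma 7 (Foster form).** *Let $\Theta=\mathrm e^{-\varepsilon(s+1)}\Theta_0$ with $\varepsilon>0$, where $\Theta_0$ is a real inner $m\times m$ matrix in $\Pi$ with $\det\Theta_0=\pm\theta_c$. Let $\ell'>\mathcal M(\Gamma_{\theta_c})+m\varepsilon$. Then, for some $N$,*
$$
Y:=(I+\Theta)(I-\Theta)^{-1}=Y_0+\sum_{j=1}^N\frac{c_jb_j}{p_j},\tag{21}
$$
*with scalars $p_j$ and columns $c_j$ in $\mathcal E_{\ell'/N}$ as well as rows $b_j$ and a matrix $Y_0$ in $\mathcal E_\varepsilon$. All of them are real, and $1/p_j\in\mathcal H^\infty(\mathbb C_{-\gamma})$ for every $\gamma<1$.*

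*Proof.* By Lemma 1(b), $\Theta^{-1}$ is bounded near the imaginary axis, so $\Theta$ continues analytically across it. Then, $Y$ is meromorphic in $\mathbb C$, with $Y(-\bar s)^*=-Y(s)$ and
$$
\|Y(s)\|\le2/(1-\mathrm e^{-\varepsilon|\operatorname{Re}s|}).\tag{22}
$$
Moreover, $Y+Y^*\ge0$ on $\mathbb C_0$. By the Herglotz representation, each pole $\mathrm i\omega$ is simple, with a residue between $0$ and $\frac12(Y+Y^*)(1+\mathrm i\omega)$. Split each residue into as many terms $r_kr_k^*$ as its rank. This gives a conjugate-symmetric list $(\omega_k,r_k)$ with bounded $r_k\in\mathbb C^m$.

The range of the residue lies in $\ker(I-\Theta(\mathrm i\omega))$. The eigenvalues of the unitary matrix $\Theta(\mathrm i\omega)$ rotate strictly clockwise, because $-\Theta^*\Theta'\ge\varepsilon I$ on the axis. Their angular velocities add up to $\Gamma_{\det\Theta}=\Gamma_{\theta_c}+m\varepsilon$. Hence, an interval $\mathcal I$ contains at most $m+\frac1{2\pi}\int_{\mathcal I}\Gamma_{\det\Theta}$ of the $\omega_k$.

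Choose $N\ge3\ell'/\varepsilon$ larger than the number of $\omega_k$ in any unit interval. Number the $\omega_k\ge0$ increasingly, and assign $\pm\omega_k$ to the class $\Omega_j$ with $j\equiv k\pmod N$. Each $\Omega_j$ is uniformly separated, and $2\pi D^+(\mathrm i\Omega_j)<\ell'/N$.

Lemma 6 gives $p_j\in\mathcal E_{\ell'/N}$ with simple zeros on $\mathrm i\Omega_j$ and further zeros $Z_j'$. Applied to $Z_j'$, it gives $\tilde p_j\in\mathcal E_{2\ell'/N}$ that vanishes on $Z_j'$ and is bounded away from zero on the axis. By Beurling's theorem, there are $c_j,\tilde b_j\in\mathcal E_{\ell'/N}$ with
$$
c_j(\mathrm i\omega_k)=r_k,\qquad \tilde b_j(\mathrm i\omega_k)=\frac{p_j'(\mathrm i\omega_k)}{\tilde p_j(\mathrm i\omega_k)}\,r_k^*
$$
for all members of the class $\Omega_j$. Set $b_j=\tilde p_j\tilde b_j\in\mathcal E_\varepsilon$.

The sum in (21) now has the same poles and residues as $Y$, so the difference $Y_0$ is entire. By (22) and Lemma 6, $Y_0$ is bounded on $\mathbb C_1$ and is $O(|\mathrm e^{-\varepsilon s}|)$ on a left half-plane. In the strip between them,
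$$
\log\|Y_0(s)\|\le C+\log^+\frac1{|\operatorname{Re}s|}+\sum_j\big|\log|p_j(s)|\big|.
$$
By Lemma 1(a), the right-hand side has bounded averages over unit discs. Subharmonicity bounds $Y_0$ in the strip, so $Y_0\in\mathcal E_\varepsilon$. □

### 4.3 General outputs

The next lemma shows that predictions can be computed by a static feedback.

**Lemma 8 (Predictive read-outs).** *Let $F$ be a read-out and let the real matrix $\Xi$ be bounded and analytic on $\operatorname{Re}s<-\gamma$. If $\Xi F$ coincides on $\operatorname{Re}s=-\gamma$ with some $\tilde F\in\mathcal H^\infty(\mathbb C_{-\gamma})$, then $\tilde F$ is a read-out.*

*Proof.* The multiplier $\Xi$ commutes with shifts and is anticausal, i.e., $\pi_+\Xi\pi_-=0$. For $\tilde\Psi=\pi_+\Xi\Psi$, (6) gives
$$\tilde\Psi\mathcal T_t=\pi_+\Xi\mathcal S_t\Psi=\pi_+\mathcal S_t\tilde\Psi,\qquad \tilde\Psi\Phi=\pi_+\Xi F\pi_-=\pi_+\tilde F\pi_-.\qquad\square$$

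Two cases are used. First, for a pure transport equation with the time $\ell_j$, every real function in $\mathcal E_{\ell_j}$ applied to the inflow is a read-out, since $\mathrm e^{-\ell_js}$ is one. Second, (3) yields
$$
X_i(\tau_i-\tau_1,t)=\tilde u_i(t-\tau_1)+\sum_{j<i}\int_0^{\tau_1}g_{ij}(\tau_i-\tau_1+\sigma)X_j(0,t-\sigma)\,\mathrm d\sigma.
$$
Here, $X_j(0,\cdot)$ depends only on $\tilde u_1,\dots,\tilde u_j$, with a delay of at least $\tau_1$. This read-out therefore has the form $\mathrm e^{-\tau_1s}B(s)$, where $B$ is unit lower triangular and $B^{\pm1}$ are bounded on every right half-plane. By Lemma 8, $\mathrm e^{-\eta s}B$ is a read-out for $0\le\eta\le\tau_1$.

**Theorem 9 (Minimal size).** *Let $\Delta$ be regular. Then, $\ell^\star$ in (12) is the infimum of the sizes of all stabilizing controllers (5) and (7) that decouple with regular channels. It is approached by extensions that consist of pure transport equations only.*

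*Proof.* In view of Theorem 4, it remains to design the controllers. Fix $0<\alpha<1$ and $\varepsilon>0$.

*Step 1: The all-pass.* Let $H_B=HB^{-1}$ and $D_0=\operatorname{diag}(\theta_i)$. The subspace
$$
\{\varphi\in\mathcal H^2(\Pi)^m:\ H_B\varphi\in D_0\mathcal H^2(\Pi)^m\}
$$
is closed, shift invariant and invariant under conjugation. It contains $\theta\mathcal H^2(\Pi)^m$. By the Beurling–Lax theorem, it equals $\Theta_0\mathcal H^2(\Pi)^m$ for a real square inner $\Theta_0$, and $\det\Theta_0$ divides $\theta^m$. By construction,
$$
V=D_0^{-1}H_B\Theta_0\in\mathcal H^\infty(\Pi).
$$

The inner factor of $\Delta_0=\Delta/\theta$ is a Blaschke product without zeros in $\mathbb C_{-\alpha}$. It is therefore coprime to $\theta$, and hence to $\theta_c$ and $\det\Theta_0$. Since $\det V=\Delta_0\det\Theta_0/\theta_c$ is bounded, $\theta_c$ divides $\det\Theta_0$.

Conversely, $E=B\operatorname{adj}(H)D_0/\theta$ is in $\mathcal H^\infty(\Pi)$ by (10) and satisfies $H_BE=\Delta_0D_0$. Thus, $\Theta_0$ is a left divisor of $E$, and $\det\Theta_0$ divides $\det E=\Delta_0^{m-1}\theta_c$. It follows that $\det\Theta_0=\pm\theta_c$ and $\det V=\pm\Delta_0$. By Lemma 1(c), $V^{-1}\in\mathcal H^\infty(\mathbb C_{-\alpha/2})$.

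*Step 2: The dynamic extension.* Apply Lemma 7 with $\ell'=\mathcal M(\Gamma_{\theta_c})+(m+1)\varepsilon$, and choose $0<\eta\le\tau_1$ with $(m+N)\eta\le\varepsilon$. Take $m$ pure transport equations with the time $\varepsilon+\eta$ and the inflow $u_{w,0}\in\mathbb R^m$. Take $N$ further ones with the time $\ell'/N+\eta$ and scalar inflows $u_{w,j}$. The size is at most
$$
\mathcal M(\Gamma_{\theta_c})+(2m+2)\varepsilon.\tag{23}
$$
With $a=Y_0u_{w,0}+\sum_jc_ju_{w,j}$, introduce
$$
\bar v=a+u_{w,0},\qquad \bar r_0=B\tilde u-a+u_{w,0},\qquad \bar r_j=p_ju_{w,j}-b_ju_{w,0}.
$$
Write these relations as $\bar v=F_vU$ and $\bar r=F_rU$. Then, $F_v$, $F_r$ and $\mathrm e^{-\eta s}F_r$ are read-outs. Since $(Y+I)^{-1}=\frac12(I-\Theta)$, the square matrix $F_1=\operatorname{col}(F_v,F_r)$ is inverted by
$$
\begin{gathered}
u_{w,0}=\tfrac12(I-\Theta)\Big(\bar v-\sum_j\frac{c_j\bar r_j}{p_j}\Big),\\
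u_{w,j}=\frac{b_ju_{w,0}+\bar r_j}{p_j},\qquad B\tilde u=\bar v+\bar r_0-2u_{w,0}.
\end{gathered}
$$
Hence, $F_1^{-1}\in\mathcal H^\infty(\mathbb C_{-\gamma})$ for every $\gamma<1$, and $\bar r=0$ implies $B\tilde u=\Theta\bar v$.

*Step 3: The static feedback.* Let $D=\mathrm e^{-\varepsilon(s+1)}D_0$. By Steps 1 and 2,
$$
D^{-1}[H,\ 0]F_1^{-1}=[V,\ T],\tag{24}
$$
where $T$ is analytic and bounded on closed substrips of $-1<\operatorname{Re}s<-\alpha$ by Lemma 1(b). Choose $\alpha<\gamma_1<\gamma<\gamma_2<1$ and define
$$
I_k(s)=\frac1{2\pi\mathrm i}\int_{-\gamma_k-\mathrm i\infty}^{-\gamma_k+\mathrm i\infty}T(s')\,\frac{1-\mathrm e^{-\eta(s-s')}}{\eta(s-s')^2}\,\mathrm ds',\qquad k=1,2.
$$
By the residue theorem, $T=I_2-I_1$ between the two lines. As the kernel decays quadratically, $T_+=I_2$ is bounded on $\operatorname{Re}s\ge-\gamma$ and $T_-=-\mathrm e^{\eta s}I_1$ is bounded on $\operatorname{Re}s\le-\gamma$. Both are real and analytic there. Inserting $T=T_++\mathrm e^{-\eta s}T_-$ into (24) gives
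$$
F_\star:=VF_v+T_+F_r=D^{-1}[H,\ 0]-T_-\,\mathrm e^{-\eta s}F_r
$$
on $\operatorname{Re}s=-\gamma$. The first expression is in $\mathcal H^\infty(\mathbb C_{-\gamma})$. The second applies $[D^{-1},\,-T_-]$, which is bounded and analytic on $\operatorname{Re}s<-\gamma$, to two read-outs. By Lemma 8, $F_\star$ is a read-out.

In (7), choose
$$
F=\begin{bmatrix}F_\star\\F_r\end{bmatrix}=\begin{bmatrix}V&T_+\\0&I\end{bmatrix}F_1,\qquad G=\begin{bmatrix}I_m\\0\end{bmatrix}.
$$
Then, $F^{-1}\in\mathcal H^\infty(\mathbb C_{-\alpha/2})$, so the controller is stabilizing. Moreover, $R=B^{-1}\Theta V^{-1}$ and $HR=D$. The channels are regular, because $|\theta_i|\ge|\Delta|/\|\Delta\|_\infty$ on $\Pi$. Finally, (23) tends to $\ell^\star$ for $\alpha,\varepsilon\to0$. □

**Remark.** Unlike (19), the feedback in Theorem 9 is only shown to be a well-posed static feedback. It need not consist of finitely many point values and integrals. It is also not claimed that the infimum is attained for every output. △

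## 5 Example

Let $m=n_+=2$, $\lambda_1^\pm=2+\frac z2$ and $\lambda_2^\pm=1+z$, as in [11]. Then, $\tau_1=\tau_1^+=\ln\frac{25}{16}$ and $\tau_2=\tau_2^+=\ln2$, and the homogenizing extension has the size $2\ln\frac{32}{25}\approx0.494$.

In the example of [11], $y(t)=x_-(0,t)$, $Q_0=-I$, and the second row of $A(0)$ is $(0,0,\frac14,-2)$. By (20), $g_{21}(0^+)=-\frac16$. Theorem 5 gives the minimal size $\ln\frac{32}{25}\approx0.247$, exactly half of the above.

Now keep the velocities and let $A=0$, $Q_0=\begin{bmatrix}0&1\\1&1\end{bmatrix}$ and
$$
y_1=x_{-,1}(0,t),\qquad y_2=a\,x_{-,2}(0,t)+b\,x_{+,1}(1,t)+c\,x_{+,2}(1,t)
$$
with $a,b,c>0$. With $p(s)=a+b\mathrm e^{-\tau_1s}+c\mathrm e^{-\tau_2s}$, one finds $\Delta=\mathrm e^{-(\tau_1+\tau_2)s}p$ and
$$
H^{-1}=\begin{bmatrix}\mathrm e^{\tau_1s}&0\\-c/p&\mathrm e^{\tau_2s}/p\end{bmatrix}.
$$
Thus, $\delta=0$ and $\mu(\rho)=\operatorname{ord}_\rho p$, so the whole cost is due to the zeros of $p$. These lie in a vertical strip, and (13) applies.

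Let $\mathcal J(\sigma)$ be the mean of $\log|p(\sigma+\mathrm i\omega)|$ over $\omega$. By [15], the zeros in $\sigma_1<\operatorname{Re}s<\sigma_2$ have the uniform density $(\mathcal J'(\sigma_2)-\mathcal J'(\sigma_1))/2\pi$ whenever these derivatives exist. For large $\sigma$, $\mathcal J=\log a$. Since $\tau_1/\tau_2$ is irrational, $\mathcal J$ equals the average over two independent phases of the exponentials.

By Jensen's formula, the derivative of this average with respect to $\log b$ at $\sigma=0$ is the fraction of phases $\varphi$ with $|a+c\mathrm e^{\mathrm i\varphi}|<b$. If $a,b,c$ are the sides of a triangle with opposite angles $\varphi_a,\varphi_b,\varphi_c$, this fraction is $\varphi_b/\pi$. The same holds for $c$, which is Bohl's formula for the mean motion [3]. The fractions depend continuously on the coefficients, so
$$
\ell^\star=-\mathcal J'(0)=\frac{\varphi_b}{\pi}\ln\frac{25}{16}+\frac{\varphi_c}{\pi}\ln2.
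$$

For $a=b=c$, the infimum is $\frac13\ln\frac{25}8\approx0.380$. If no triangle exists, $\ell^\star$ is $0$, $\tau_1$ or $\tau_2$, depending on whether $a$, $b$ or $c$ dominates. In the last case, $\ell^\star\approx0.693$ exceeds $0.494$. No stabilizing static feedback of the homogenized system then decouples this output with regular channels.

## 6 Concluding remarks

For regular plants and channels, the transport time needed for decoupling is the mean group delay that the controller has to add. For the output at the unactuated boundary, it is determined by where the local terms of the backstepping design begin. For other outputs, unstable zeros contribute as well, and homogenization can be either more or less than what is required. It remains open when the infimum in Theorem 9 is attained, and whether it can always be approached by finitely many point values and integrals. Outputs whose determinant fades at high frequencies, such as ODE outputs of PDE-ODE systems, are not covered.

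## References

[1] J. Auriol and F. Di Meglio. Minimum time control of heterodirectional linear coupled hyperbolic PDEs. *Automatica*, 71:300–307, 2016.

[2] A. Beurling. Interpolation for an interval in $\mathbb R^1$. In *The Collected Works of Arne Beurling*, vol. 2. Birkhäuser, 1989.

[3] P. Bohl. Über ein in der Theorie der säkularen Störungen vorkommendes Problem. *J. Reine Angew. Math.*, 135:189–283, 1909.

[4] D. N. Clark. One dimensional perturbations of restricted shifts. *J. Analyse Math.*, 25:169–191, 1972.

[5] C. Commault, J. Descusse, J. M. Dion, J. F. Lafay, and M. Malabre. New decoupling invariants: the essential orders. *Int. J. Control*, 44:689–700, 1986.

[6] R. F. Curtain. Decoupling in infinite dimensions. *Systems Control Lett.*, 5:249–254, 1985.

[7] J. M. Dion and C. Commault. The minimal delay decoupling problem: feedback implementation with stability. *SIAM J. Control Optim.*, 26:66–82, 1988.

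[8] S. Ecklebe and F. Woittennek. On the controller form for linear hyperbolic MIMO systems with dynamic boundary conditions. arXiv:2511.13546, 2025.

[9] R. M. Foster. A reactance theorem. *Bell Syst. Tech. J.*, 3:259–267, 1924.

[10] N. Gehring. On the strict-feedback form of hyperbolic distributed-parameter systems. arXiv:2603.12779, 2026.

[11] N. Gehring, J. Deutscher, and A. Irscheid. Using dynamic extensions for the backstepping control of hyperbolic systems. arXiv:2411.18965, 2024.

[12] L. Hu and G. Olive. Null controllability and finite-time stabilization in minimal time of one-dimensional first-order $2\times2$ linear hyperbolic systems. arXiv:2010.15664, 2020.

[13] L. Hu and G. Olive. Control of 1D first-order linear hyperbolic systems: a brief survey. arXiv:2610.00139, 2026.

[14] L. Hu, R. Vazquez, F. Di Meglio, and M. Krstic. Boundary exponential stabilization of 1-dimensional inhomogeneous quasi-linear hyperbolic systems. *SIAM J. Control Optim.*, 57:963–998, 2019.

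[15] B. Jessen and H. Tornehave. Mean motions and zeros of almost periodic functions. *Acta Math.*, 77:137–279, 1945.

[16] A. S. Morse and W. M. Wonham. Decoupling and pole assignment by dynamic compensation. *SIAM J. Control*, 8:317–337, 1970.

[17] J. Ortega-Cerdà and K. Seip. Multipliers for entire functions and an interpolation problem of Beurling. *J. Funct. Anal.*, 162:400–415, 1999.

[18] J. Redaud, J. Auriol, and Y. Le Gorrec. In domain dissipation assignment of boundary controlled port-Hamiltonian systems using backstepping. *Systems Control Lett.*, 185, 2024.

[19] M. Rosenblum and J. Rovnyak. *Hardy Classes and Operator Theory*. Oxford University Press, 1985.

[20] O. J. Staffans. *Well-Posed Linear Systems*. Cambridge University Press, 2005.

[21] Q.-G. Wang, Y. Zhang, and M.-S. Chiu. Decoupling internal model control for multivariable systems with multiple time delays. *Chem. Eng. Sci.*, 57:115–124, 2002.
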